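# CONVERGENCE OF THE INFEASIBLE PROXIMAL BUNDLE METHOD WITHOUT ASSUMING BOUNDED ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Sagastizábal and Solodov for their infeasible bundle method assumes that the serious iterates are bounded. We remove this assumption without changing the method. Consider a run with infinitely many serious steps, whose stepsizes (the inverse proximal parameters) are bounded and not summable. If the problem has a solution and a Slater point, the serious iterates converge to a solution from any starting point, along a path of finite length. Without a Slater point, they converge to a feasible point if a solution exists and the value function satisfies a Dini condition. That condition is sharp: every concave modulus violating it admits a solvable planar problem on which the iterates escape to infinity. For inconsistent problems, the iterates converge to a point of least infeasibility if there is one. Rates and oracle complexity bounds are also given for solvable problems with a Slater point, under further conditions on the stepsizes and the data.

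**Key words.** nonsmooth convex optimization, bundle methods, improvement function, finite length, complexity.

**AMS subject classifications.** 90C25, 90C30, 65K05

## 1. Introduction and motivation.

This paper concerns the convex program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)\le 0, \tag{1.1}$$

in which $f,c:\mathbb R^n\to\mathbb R$ are convex and are known through their values and one subgradient at each point. Its feasible set is $D$ and its optimal value is $f^*$. A point $z$ with $c(z)<0$ is called a *Slater point*.

The infeasible constrained proximal bundle method (ICPBM) of Sagastizábal and Solodov [18] works with the *improvement function*

$$h_x(y):=\max\{f(y)-f(x),\,c(y)\}. \tag{1.2}$$

It performs bundle iterations on $h_{x^k}$ until a serious step yields the next center $x^{k+1}$. It needs no feasible starting point, penalty parameter or filter.

Let $t_k$ be the inverse of the proximal parameter that produces $x^{k+1}$. The main result of [18], Theorem 4.4, assumes a Slater point, a solution, and boundedness of the infinite sequence $\{x^k\}$. It concludes that some accumulation point is a solution if $\sum t_k=\infty$, and that all of them are if $\inf t_k>0$. Convergence of the sequence is obtained if, in addition, $\sup t_k<\infty$ and

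$$f^*\le f(x^k)+\max\{c(x^k),0\}\quad\text{for all large }k. \tag{1.3}$$

Boundedness is verified in [18] in this last setting and when $D$ is bounded. Condition (1.3) holds once an iterate is feasible, but for a run that stays infeasible it is a hypothesis on the outcome of the algorithm.

Later work has mostly concerned modified methods. The closest is Kiwiel's method of centers [12]. It attains feasibility and optimality asymptotically, up to the accuracy of an inexact oracle, by combining (1.2) with an exact penalty term. Other variants add a filter [10] or treat inexact oracles on a compact set [1]. Without constraints, convergence of the serious iterates is classical for convex functions [6], and is known for weakly convex functions under error bounds or the Kurdyka–Łojasiewicz property [3, 20]. Those results concern descent for one fixed function, whereas in ICPBM the function changes with $k$ and $f$ may increase.

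We prove the following for ICPBM itself. The first three statements concern runs with infinitely many serious steps and $\sum t_k=\infty$.

- If there is a Slater point, every accumulation point is a solution. If also a solution exists and $\sup t_k<\infty$, then $\sum\|x^{k+1}-x^k\|<\infty$ and $\{x^k\}$ converges to a solution (Theorem 4.4). Neither boundedness nor (1.3) is assumed.
- Let $\sup t_k<\infty$. If a solution exists and the value function satisfies the Dini condition (2.2), the sequence converges to a feasible point, with or without a Slater point. If $D=\emptyset$, it converges to a minimizer of $c$ whenever there is one (Theorem 5.1).
- No concave bound on the value function that violates (2.2) ensures even boundedness (Theorem 5.2).
- Suppose there are a solution and a Slater point, and the stepsizes lie between positive constants. Then the infeasibility decreases geometrically and the objective error is $O(1/k)$. For Lipschitz data and a constant stepsize, accuracy $\epsilon$ costs $O(\epsilon^{-3})$ oracle calls. This becomes $O(\epsilon^{-2})$ if the solution set is bounded and the stepsize is $1/\epsilon$ (Theorem 4.5).

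The last two orders agree with those of Kiwiel [11] and Díaz and Grimmer [9] for unconstrained problems. The order $\epsilon^{-2}$ is the best possible in high dimension [15]. Other methods for (1.1) already have such guarantees; see [13, 8, 14] for the complexity of level methods. To our knowledge, no complexity bound was known for ICPBM.

The key observation is that the aggregate linearization lies below a convex combination of the two functions in (1.2), and that the weight of $f$, multiplied by the current infeasibility, is at most the predicted decrease. The effect of iterates with $f(x^k)<f^*$ can therefore be charged to progress in feasibility. For the length of the path we use self-contracted sequences, which were applied to exact proximal and proximal-gradient iterations in [7, 5].

Section 2 collects background material. Section 3 recalls the algorithm and derives estimates for one iteration. Section 4 contains the main theorem and the rates, and Section 5 treats problems without a Slater point.

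Throughout, $\|\cdot\|$ is the Euclidean norm and $a^+:=\max\{a,0\}$.

## 2. Preliminaries.

We need two elementary facts about (1.1) and one geometric theorem.

### 2.1. The improvement function and the value function.

Call $x$ *stationary* if it minimizes $h_x$. Note that $h_x(x)=c^+(x)$.

LEMMA 2.1. *An infeasible stationary point minimizes $c$, and so can exist only if $D=\emptyset$. If there is a Slater point, the stationary points are exactly the solutions of* (1.1).

*Proof.* If $c(x)>0$, then $h_x=c$ near $x$, and a local minimizer of $c$ is global. The second statement is [18, Theorem 2.1]. □

When $f^*$ is finite, define

$$\omega(u):=f^*-\inf\{f(x)\mid c(x)\le u\}\in[0,+\infty],\qquad u\ge0. \tag{2.1}$$

By the *Dini condition* we mean

$$\int_0^1\frac{\omega(u)}{u}\,du<\infty. \tag{2.2}$$

For a Slater point $z$ we put $\sigma:=-c(z)$ and, when $f^*$ is finite,

$$\Lambda:=\frac{f(z)-f^*}{\sigma},\qquad \kappa:=\frac1{1+\Lambda}.$$

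LEMMA 2.2. *Let $f^*$ be finite. Then $\omega(u)/u$ is nonincreasing on $(0,\infty)$. If there is a Slater point, then $\omega(u)\le\Lambda u$, so* (2.2) *holds.*

*Proof.* Let $0<u<u'$, $c(x)\le u'$ and $x'\in D$. At $(u/u')x+(1-u/u')x'$ the value of $c$ is at most $u$. Using convexity of $f$ and taking infima over $x$ and $x'$, we get $\omega(u)\ge(u/u')\omega(u')$.

If $c(x)\le u$, then $(\sigma x+uz)/(\sigma+u)\in D$. Hence $(\sigma+u)f^*\le\sigma f(x)+uf(z)$, that is, $f(x)\ge f^*-\Lambda u$. □

Condition (2.2) also holds when a Lagrange multiplier exists, and whenever $\omega(u)=O(|\ln u|^{-p})$ as $u\downarrow0$ for some $p>1$.

If the solution set is nonempty and bounded, every set $\{x\mid f(x)\le a,\ c(x)\le b\}$ is compact. This follows from [16, Corollary 8.7.1] applied to $\max\{f-f^*,c\}$.

### 2.2. Self-contracted sequences.

THEOREM 2.3 (Stepanov and Teplitskaya [19, Theorem 3.1]). *For every norm $N$ on $\mathbb R^d$ there is a constant $C_N$ with the following property. If $A_1,\dots,A_r\in\mathbb R^d$ satisfy $N(A_k-A_j)\le N(A_k-A_i)$ whenever $i\le j\le k$, then $\sum_{i<r}\|A_{i+1}-A_i\|\le C_N\|A_r-A_1\|$.*

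The freedom to choose the norm allows summable errors.

LEMMA 2.4. *Let $\{X^p\}\subset\mathbb R^n$ be bounded, and let $\eta_p\ge0$ be summable. If $\|X^{p+1}-X^r\|\le\|X^p-X^r\|+\eta_p$ for all $r>p$, then $\sum\|X^{p+1}-X^p\|<\infty$.*

*Proof.* Give $\mathbb R^n\times\mathbb R$ the norm $N(x,s)=\|x\|+|s|$, and let $A_p=(X^p,\sum_{i\ge p}\eta_i)$. Then $N(A_r-A_{p+1})\le N(A_r-A_p)$ for $r>p$. Apply Theorem 2.3 to the initial segments of the bounded sequence $\{A_p\}$. □

## 3. The constrained algorithm.

We write $h_k:=h_{x^k}$ and $u_k:=c^+(x^k)=h_k(x^k)$.

### 3.1. Statement of the method.

At an iteration $\ell$ with center $x^k$, ICPBM has a convex model $\psi_\ell:\mathbb R^n\to\mathbb R$ such that

$$\psi_\ell\le h_k, \tag{3.1a}$$

$$\psi_\ell\ge h_k(y^{\ell-1})+\langle s^\ell,\cdot-y^{\ell-1}\rangle\quad\text{for some }s^\ell\in\partial h_k(y^{\ell-1}), \tag{3.1b}$$

$$\psi_\ell\ge\hat l_{\ell-1}\quad\text{if iteration }\ell-1\text{ was a null step}. \tag{3.1c}$$

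Here $y^{\ell-1}$ and $\hat l_{\ell-1}$ are the previous trial point and aggregate linearization, defined below. The bundle management of [18, Section 3] ensures these properties for any maximal bundle size of at least two. In particular, (3.1b) holds after a serious step too, because the latest oracle element is always kept and [18, (3.3)] selects its active piece. We use nothing else about the models.

ALGORITHM 3.1 (ICPBM [18], with zero tolerance).

**Step 0.** Choose $m\in(0,1)$ and $x^0=y^0$. Set $k=0$, $\ell=1$.

**Step 1.** Take $\mu_\ell>0$ and a model satisfying (3.1). Let $y^\ell$ minimize $\psi_\ell+\frac{\mu_\ell}2\|\cdot-x^k\|^2$, and put

$$\hat g^\ell=\mu_\ell(x^k-y^\ell),\qquad \hat l_\ell=\psi_\ell(y^\ell)+\langle\hat g^\ell,\cdot-y^\ell\rangle,$$

$$\hat\varepsilon_\ell=u_k-\hat l_\ell(x^k),\qquad \hat\delta_\ell=\hat\varepsilon_\ell+\frac{\|\hat g^\ell\|^2}{2\mu_\ell}.$$

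**Step 2.** Stop if $\hat\delta_\ell=0$.

**Step 3.** If $h_k(y^\ell)\le u_k-m\hat\delta_\ell$, set $x^{k+1}=y^\ell$ and increase $k$ by one (*serious step*). Otherwise keep the center (*null step*). Increase $\ell$ by one and return to Step 1.

Each iteration requires one oracle call. Since $\hat g^\ell\in\partial\psi_\ell(y^\ell)$, we have $\hat l_\ell\le\psi_\ell\le h_k$ and $\hat\varepsilon_\ell\ge0$. The optimal value in Step 1 is $u_k-\hat\delta_\ell$.

For the iteration that produces $x^{k+1}$, denote $1/\mu_\ell,\hat g^\ell,\hat l_\ell,\hat\varepsilon_\ell,\hat\delta_\ell$ by $t_k,g^k,l_k,\varepsilon_k,\delta_k$. Thus $\delta_k>0$ and

$$l_k(y)=u_k-\varepsilon_k+\langle g^k,y-x^k\rangle\le h_k(y)\quad\text{for all }y, \tag{3.2}$$

$$0\le\varepsilon_k\le\delta_k,\qquad \|x^{k+1}-x^k\|=t_k\|g^k\|\le\sqrt{2t_k\delta_k}, \tag{3.3}$$

$$f(x^{k+1})\le f(x^k)+u_k-m\delta_k,\qquad c(x^{k+1})\le u_k-m\delta_k. \tag{3.4}$$

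In particular, $\{u_k\}$ is nonincreasing.

### 3.2. Estimates for one iteration.

Items (i) and (ii) below are standard in proximal methods; see [6], [17, Chapter 7] and [9].

LEMMA 3.1. *Consider an iteration $\ell$ with center $x^k$, and let $t=1/\mu_\ell$.*

(i) *For all $y$, $\ \|y^\ell-y\|^2=\|x^k-y\|^2+2t\big(\hat l_\ell(y)-u_k+\hat\delta_\ell\big)$.*

(ii) *If $h_k(y)\le u_k-\eta$ with $\eta>0$, and $\|y-x^k\|\le R$, then $\hat\delta_\ell\ge\frac12\min\{\eta,\ t\eta^2/R^2\}$.*

(iii) *Let $u_k>0$, and let $z$ be a Slater point with $\|z-x^k\|\le R$. If $f(z)-f(x^k)\le L(\sigma+u_k)$ with $L\ge0$, then*

$$\hat\delta_\ell\ \ge\ \frac12\min\Big\{\frac{u_k}{1+L},\ \frac{t(\sigma+u_k)^2}{R^2}\Big\}\ \ge\ u_k\min\Big\{\frac1{2(1+L)},\ \frac{2t\sigma}{R^2}\Big\}.$$

*When $f^*$ is finite, one may take $L=\Lambda$.*

*Proof.* For (i), expand $\|x^k-t\hat g^\ell-y\|^2$.

For (ii), apply (i) at $x^k+\theta(y-x^k)$ with $\theta\in[0,1]$. The left side is nonnegative, so $\hat\delta_\ell\ge\theta\eta-\theta^2R^2/(2t)$. Take $\theta=\min\{1,t\eta/R^2\}$.

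For (iii), let $\eta=u_k/(1+L)$, $\theta=\eta/(\sigma+u_k)$ and $y=x^k+\theta(z-x^k)$. By convexity, $c(y)\le u_k-\eta$ and $f(y)-f(x^k)\le L\eta=u_k-\eta$. Apply (ii) with radius $\theta R$, and then use $(\sigma+u_k)^2\ge4\sigma u_k$. The choice $L=\Lambda$ is justified by Lemma 2.2. □

The next lemma replaces hypothesis (1.3).

LEMMA 3.2. *For each serious step there is $\alpha_k\in[0,1]$ such that*

$$l_k\le\alpha_k\big(f-f(x^k)\big)+(1-\alpha_k)c\qquad\text{and}\qquad\alpha_ku_k\le\delta_k. \tag{3.5}$$

*Consequently, for every $y\in D$,*

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+2t_k\big(\alpha_k(f(y)-f(x^k))+\delta_k\big). \tag{3.6}$$

*Proof.* By (3.2), the convex functions $f-f(x^k)-l_k$ and $c-l_k$ are nowhere both negative. Hence some convex combination of them is nonnegative everywhere [16, Theorem 21.1]. This is the first inequality. At $x^k$ it gives $u_k-\varepsilon_k\le(1-\alpha_k)u_k$, which implies the second. Lemma 3.1(i) now yields (3.6). □

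Null steps are counted by the usual argument [11, 9], which we include for completeness.

LEMMA 3.3. *Let $f$ and $c$ be $M$-Lipschitz, let $\mu_\ell\equiv1/t$, and put $K=8tM^2/(1-m)^2$. The $j$-th iteration made at a given center has $\hat\delta_\ell\le K/j$.*

*Proof.* For $j=1$ we have $y^{\ell-1}=x^k$, and (3.1b) gives $\hat\delta_\ell\le tM^2/2\le K$.

Suppose that iteration $\ell$ is null and $\hat\delta_\ell\le tM^2/2$. Then $\|\hat g^\ell\|\le M$ and $h_k(y^\ell)-\hat l_\ell(y^\ell)\ge(1-m)\hat\delta_\ell$. Also,

$$\hat l_\ell(y)+\tfrac1{2t}\|y-x^k\|^2=u_k-\hat\delta_\ell+\tfrac1{2t}\|y-y^\ell\|^2.$$

Combine (3.1b) and (3.1c) for $\psi_{\ell+1}$ with weights $\theta$ and $1-\theta$, add the proximal term, and minimize. Since $\|s^{\ell+1}-\hat g^\ell\|\le2M$, we obtain

$$\hat\delta_{\ell+1}\le\hat\delta_\ell-\theta(1-m)\hat\delta_\ell+2\theta^2tM^2.$$

For $\theta=(1-m)\hat\delta_\ell/(4tM^2)\le1$ this reads $\hat\delta_{\ell+1}\le\hat\delta_\ell-\hat\delta_\ell^2/K$. So $\hat\delta_{\ell+1}\le tM^2/2$, and either $\hat\delta_{\ell+1}=0$ or $1/\hat\delta_{\ell+1}\ge1/\hat\delta_\ell+1/K$. The claim follows by induction. □

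## 4. Convergence results.

Runs that end in infinitely many null steps are covered by [18, Theorem 4.5]: if there is a Slater point and $\{\mu_\ell\}$ is nondecreasing and bounded after the last serious step, the last center is a solution. Up to and including Theorem 4.4, we therefore assume that there are infinitely many serious steps. The stepsize conditions are

$$\sum_k t_k=\infty, \tag{4.1}$$

$$t_k\le\bar t<\infty\quad\text{for all }k. \tag{4.2}$$

As in [18], we start by summing (3.4). If all centers are infeasible, then $m\sum\delta_k\le u_0$. Otherwise, $x^k\in D$ and $m\delta_k\le f(x^k)-f(x^{k+1})$ for all large $k$. Hence

$$\sum_k\delta_k<\infty, \tag{4.3}$$

unless the centers are eventually feasible and $f(x^k)\to-\infty$.

The first part of the next proof is a trapping argument familiar from gradient methods; compare [4].

PROPOSITION 4.1. *Assume* (4.1). *Then every accumulation point of $\{x^k\}$ is stationary. If there is a Slater point, then also $\liminf f(x^k)\le f^*$.*

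*Proof.* Let $x^*$ be an accumulation point. Its existence implies (4.3). If $x^*$ is not stationary, continuity gives a point $y$ and numbers $\eta,r>0$ with $h_x(y)\le c^+(x)-\eta$ for all $x$ in the ball $U$ of radius $2r$ about $x^*$. Put $R=\|y-x^*\|+2r$. Since $\delta_k\to0$, Lemma 3.1(ii) and (3.3) show that, for large $k$ with $x^k\in U$,

$$t_k\le2R^2\delta_k/\eta^2,\qquad\|x^{k+1}-x^k\|\le2R\delta_k/\eta. \tag{4.4}$$

Choose a large $k_0$ with $\|x^{k_0}-x^*\|<r$ and $(2R/\eta)\sum_{k\ge k_0}\delta_k<r$. By induction, the second inequality keeps all later centers in $U$. The first then contradicts (4.1).

Now suppose there is a Slater point and $\liminf f(x^k)>f^*$. Again (4.3) holds. Moving a suitable feasible point slightly toward the Slater point gives $y$ with $c(y)<0$ and $f(y)<\liminf f(x^k)$. Thus $h_k(y)\le-\eta$ for some $\eta>0$ and all large $k$. By Lemma 3.1(i), eventually $\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\eta t_k$, which contradicts (4.1). □

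We next show that boundedness is automatic.

PROPOSITION 4.2. *Let $\bar x$ solve* (1.1), *and assume* (2.2) *and* (4.2). *Then $\{\|x^k-\bar x\|\}$ converges, and $\sum t_k\alpha_k|f(x^k)-f^*|<\infty$.*

*Proof.* We claim that $\sum\alpha_k\omega(u_k)<\infty$. Each term is finite by (2.2) and Lemma 2.2. If some center is feasible, only finitely many terms are nonzero. Otherwise, (3.5), (3.4) and the monotonicity of $\omega(u)/u$ give

$$\sum_k\alpha_k\omega(u_k)\le\frac1m\sum_k(u_k-u_{k+1})\frac{\omega(u_k)}{u_k}\le\frac1m\int_0^{u_0}\frac{\omega(u)}u\,du<\infty.$$

Since $(f^*-f(x^k))^+\le\omega(u_k)$, the series $\sum t_k\alpha_k(f^*-f(x^k))^+$ converges. Moreover, (3.6) yields

$$\|x^{k+1}-\bar x\|^2+2t_k\alpha_k(f(x^k)-f^*)^+\le\|x^k-\bar x\|^2+2\bar t\,\big(\delta_k+\alpha_k\omega(u_k)\big). \tag{4.5}$$

The last term is summable, by the claim and (4.3). Therefore $\|x^k-\bar x\|^2$ converges and the second term on the left is summable. □

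The following criterion for finite length needs no lower bound on the stepsizes. For $j>k$, write $S(k,j):=\sum_{i=k}^{j-1}\delta_i$.

PROPOSITION 4.3. *Let $\{x^k\}$ be bounded and assume* (4.2). *Suppose there are $C>0$ and $k_0$ such that, for all $j>k\ge k_0$,*

(a) $\langle g^k,x^j-x^k\rangle\le C\delta_k$;

(b) $S(k,j)\le C\big(\delta_k+\|g^k\|\,\|x^j-x^k\|\big)$ *whenever $\|g^k\|\le1/C$.*

*Then $\sum\|x^{k+1}-x^k\|<\infty$.*

*Proof.* Put $v_k=\sqrt{2\delta_k/t_k}>0$. By (3.3),

$$\|g^k\|\le v_k,\qquad\delta_k\le\bar t\,v_k^2,\qquad\|x^{k+1}-x^k\|\le2\delta_k/v_k. \tag{4.6}$$

Boundedness implies (4.3), so the result is clear if $\inf v_k>0$.

Otherwise, for integers $p\ge0$ with $2^{-p}\le1/C$, let $n_p$ be the first $k\ge k_0$ with $v_k\le2^{-p}$. These indices are nondecreasing and tend to infinity. Put $X^p=x^{n_p}$ and $S_p=S(n_p,n_{p+1})$, an empty sum being zero. From (b) at $k=n_p$ and (4.6),

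$$S_p\le C\big(\bar t\,4^{-p}+2^{-p}\|X^{p+1}-X^p\|\big). \tag{4.7}$$

In particular $S_p=O(2^{-p})$, so $\sum\sqrt{S_p}<\infty$.

By (a) and (3.3), for $j>k\ge k_0$,

$$\|x^{k+1}-x^j\|^2\le\|x^k-x^j\|^2+2\bar t(C+1)\delta_k.$$

Take $j=n_r$ with $r>p$ and sum over $n_p\le k<n_{p+1}$. This gives

$$\|X^{p+1}-X^r\|\le\|X^p-X^r\|+\sqrt{2\bar t(C+1)S_p}.$$

Lemma 2.4 shows that $\sum\|X^{p+1}-X^p\|<\infty$.

Finally, $v_k>2^{-p-1}$ for $n_p\le k<n_{p+1}$. Hence (4.6) and (4.7) give

$$\sum_{k=n_p}^{n_{p+1}-1}\|x^{k+1}-x^k\|\le2^{p+2}S_p\le4C\big(\bar t\,2^{-p}+\|X^{p+1}-X^p\|\big),$$

and the right side is summable in $p$. □

We can now prove the main result.

THEOREM 4.4. *Suppose that* (1.1) *has a Slater point, that Algorithm 3.1 makes infinitely many serious steps, and that* (4.1) *holds.*

(i) *Every accumulation point of $\{x^k\}$ is a solution. Thus $\|x^k\|\to\infty$ if there is no solution. If the solution set is nonempty and bounded, then $\{x^k\}$ is bounded.*

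(ii) *If a solution exists and* (4.2) *holds, then $\sum\|x^{k+1}-x^k\|<\infty$ and $\{x^k\}$ converges to a solution.*

(iii) *If* (4.2) *holds and $\inf t_k>0$, then $c^+(x^k)\to0$ and $f(x^k)\to f^*$, even if $f^*$ is not attained or equals $-\infty$.*

*Proof.* (i) The first two statements follow from Proposition 4.1 and Lemma 2.1.

Let the solution set be nonempty and bounded, so that $Q=\{f\le f^*+1+u_0,\ c\le u_0\}$ is compact. By Proposition 4.1, $f(x^k)\le f^*+1$ infinitely often. If this inequality also failed infinitely often, there would be infinitely many $k$ with $f(x^k)\le f^*+1<f(x^{k+1})$. By (3.4), these points $x^{k+1}$ lie in $Q$, and they would have a nonoptimal accumulation point. Hence $x^k\in Q$ for all large $k$.

(ii) By Lemma 2.2 and Proposition 4.2, there is $R$ with $\|x^k-z\|\le R$ for all $k$. In view of (i), it remains to bound the length.

Suppose first that all centers are infeasible. By Lemma 3.1(iii), each $k$ satisfies

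$$\delta_k\ge t_k\sigma^2/(2R^2)\qquad\text{or}\qquad\delta_k\ge\kappa u_k/2.$$

For indices of the first kind, (3.3) gives $\|x^{k+1}-x^k\|\le2R\delta_k/\sigma$, which is summable. For those of the second kind, $u_{k+1}\le(1-m\kappa/2)u_k$. As $\{u_k\}$ is nonincreasing, it decreases geometrically along these indices. Their steps are then summable too, because $\|x^{k+1}-x^k\|\le\sqrt{2\bar t u_k/m}$.

Suppose now that $x^k\in D$ for $k\ge k_0$. We verify the hypotheses of Proposition 4.3. Increase $k_0$ so that $m\kappa\sum_{i\ge k_0}\delta_i\le\sigma$. Let $j>k\ge k_0$ and $S=S(k,j)$. By (3.4), $f(x^j)-f(x^k)\le-mS$. Hence $h_k(x^j)\le0$, and (3.2) gives $\langle g^k,x^j-x^k\rangle\le\delta_k$. This is (a).

Next put $\theta=m\kappa S/\sigma\le1$ and $y=x^j+\theta(z-x^j)$. Since $x^j\in D$, we have $f(z)-f(x^j)\le\Lambda\sigma$, and so

$$c(y)\le-\theta\sigma,\qquad f(y)-f(x^k)\le-mS+\theta\Lambda\sigma=-\theta\sigma.$$

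Applying (3.2) at $y$ gives

$$\theta\sigma\le\delta_k+\|g^k\|\big(\|x^j-x^k\|+\theta R\big).$$

If $\|g^k\|\le\sigma/(2R)$, it follows that $m\kappa S/2\le\delta_k+\|g^k\|\,\|x^j-x^k\|$. This is (b) for a large enough $C$.

(iii) We first show that $\sum u_k<\infty$. This is clear if some center is feasible. Otherwise (4.3) holds, and for $k>k_0$ the distance $R_k:=\|x^k-z\|$ satisfies

$$R_k\le R_{k_0}+\Big(2\bar t\,k\sum_{i\ge k_0}\delta_i\Big)^{1/2}.$$

Since $k_0$ is arbitrary, $R_k=o(\sqrt k)$.

Let $G$ be the norm of a subgradient of $f$ at $z$. Then $f(z)-f(x^k)\le GR_k$, so Lemma 3.1(iii) applies with $L=GR_k/\sigma$ and gives $k\delta_k/u_k\to\infty$. Thus $u_{k+1}\le(1-2/k)u_k$ for large $k$, and $u_k=O(k^{-2})$.

By (3.4), $f(x^k)+\sum_{i\ge k}u_i$ is nonincreasing, so $f(x^k)$ has a limit in $[-\infty,\infty)$. The limit is at most $f^*$ by Proposition 4.1. If $f^*$ is finite, it is at least $f^*$, because $f(x^k)\ge f^*-\Lambda u_k$. □

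For the rates, the number of serious steps may be finite or infinite. The proof shows that the method decreases an exact penalty function, although it never forms one.

THEOREM 4.5. *Let $\bar x$ be a solution and $z$ a Slater point. Suppose that $x^0$ is not a solution and that $0<\underline t\le1/\mu_\ell\le\bar t$ for all $\ell$. Define*

$$R(s)=\|z-\bar x\|+\Big(\|x^0-\bar x\|^2+\frac{2\bar t s}{m\kappa}\Big)^{1/2},\qquad q=\min\Big\{\frac\kappa2,\frac{2\underline t\sigma}{R(u_0)^2}\Big\},$$

$$V_k=f(x^k)-f^*+\frac{2u_k}{mq},\qquad\tau=\min\Big\{\frac\kappa2,\frac\sigma{V_0}\Big\},\qquad B=\min\Big\{\frac{mq^2}4,\frac\tau2,\frac{\tau^2}{2R(V_0)^2}\Big\}.$$

(i) *Every center $x^k$ with $k\ge1$ satisfies*

$$u_k\le(1-mq)^ku_0,\qquad|f(x^k)-f^*|+u_k\le V_k\le\frac{\max\{V_0,1/\underline t\}}{mBk}.$$

(ii) *Let $f$ and $c$ be $M$-Lipschitz, let $\underline t=\bar t=t$, and let $\epsilon>0$. After at most*

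$$\frac{32M^2}{m(1-m)^2B^2}\Big(\frac t\epsilon+\frac1{t\epsilon^3}\Big)$$

*iterations, the current center and all later ones satisfy $|f(x^k)-f^*|+u_k\le\epsilon$.*

(iii) *If, in* (ii), *the solution set is bounded and $t=1/\epsilon\ge1$, then $O(\epsilon^{-2})$ iterations suffice, with a constant independent of $\epsilon$.*

*Proof.* (i) By Lemmas 2.2 and 3.2, $\alpha_k(f^*-f(x^k))\le\Lambda\delta_k$. So (3.6) gives

$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2+2\bar t\delta_k/\kappa.$$

Hence, if $m\sum_{i<k}\delta_i\le s$, every point of the segment $[\bar x,z]$ is within $R(s)$ of $x^k$.

For an infeasible center we may take $s=u_0$. Lemma 3.1(iii) then gives $\hat\delta_\ell\ge qu_k$ at each iteration with center $x^k$, and this is trivial if $u_k=0$. By (3.4),

$$u_{k+1}\le(1-mq)u_k,\qquad V_{k+1}\le V_k-m\delta_k-u_k. \tag{4.8}$$

Since $2/(mq)\ge4(1+\Lambda)$ and $f(x^k)-f^*\ge-\Lambda u_k$, we have $V_k\ge|f(x^k)-f^*|+u_k$. In particular $V_0>0$, and $s=V_0$ is admissible for every center.

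We claim that each iteration with center $x^k$ satisfies

$$\hat\delta_\ell\ge B\min\{V_k,\underline tV_k^2\}. \tag{4.9}$$

We may assume $V_k>0$. If $f(x^k)-f^*<V_k/2$, then $u_k>mqV_k/4$, and the claim follows from $\hat\delta_\ell\ge qu_k$. Otherwise $\eta:=\tau V_k\le\min\{\sigma,\kappa(f(x^k)-f^*)\}$. At $y=\bar x+(\eta/\sigma)(z-\bar x)$ we then have

$$c(y)\le-\eta,\qquad f(y)-f(x^k)\le\Lambda\eta-\eta/\kappa=-\eta.$$

Lemma 3.1(ii), with radius $R(V_0)$, proves (4.9).

From (4.8) and (4.9), $V_{k+1}\le V_k-mB\min\{1/V_0,\underline t\}V_k^2$. Taking reciprocals while the terms are positive, and summing, completes (i).

(ii) Fix $v=2^i\epsilon$ with $i\ge0$, and put $d=B\min\{v,tv^2\}$. By (4.9) and Lemma 3.3, a center with $v<V_k\le2v$ is left by a serious step within $K/d$ iterations. By (4.8), there are at most $2v/(md)$ such centers. Together they account for at most

$$\frac{2vK}{md^2}\le\frac{16M^2}{m(1-m)^2B^2}\Big(\frac tv+\frac1{tv^3}\Big)$$

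iterations. Sum over $i$, and recall that $\{V_k\}$ is nonincreasing.

(iii) For $t\ge1$, the ratio $R(u_0)^2/t$ is bounded. So $q$ is bounded away from zero and $V_0\le\bar V$, with $\bar V$ independent of $t$. All centers therefore lie in the compact set $\{f\le f^*+\bar V,\ c\le u_0\}$. In the proof of (4.9), we can thus replace $R(V_0)$ by a radius independent of $t$. The resulting constant $B$ is bounded away from zero, and the count in (ii) is $O(\epsilon^{-2})$. □

## 5. Problems without a Slater point.

If $c\ge0$ everywhere, every feasible point is stationary, so optimality of a limit cannot be guaranteed. One can still ask whether the iterates converge. For inconsistent problems, the corresponding question about augmented Lagrangian methods is studied in [2].

THEOREM 5.1. *Suppose that Algorithm 3.1 makes infinitely many serious steps, and that* (4.1) *and* (4.2) *hold.*

(i) *If* (1.1) *has a solution and satisfies* (2.2), *then $\{x^k\}$ converges to a feasible point.*

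(ii) *Let $D=\emptyset$. If $c$ has a minimizer, then $\sum\|x^{k+1}-x^k\|<\infty$ and $\{x^k\}$ converges to a minimizer of $c$. Otherwise $\|x^k\|\to\infty$.*

*Proof.* (i) The sequence is bounded by Proposition 4.2. Its accumulation points are feasible by Proposition 4.1 and Lemma 2.1. It suffices to find an accumulation point $x^*$ for which $\|x^k-x^*\|$ converges.

If $\sum t_k\alpha_k=\infty$, Proposition 4.2 gives $\liminf|f(x^k)-f^*|=0$. Some accumulation point is then a solution, and that proposition applies to it.

If $\sum t_k\alpha_k<\infty$, take any accumulation point as $y$ in (3.6). The last term there is absolutely summable, so $\|x^k-y\|$ converges.

(ii) Accumulation points minimize $c$, by Proposition 4.1 and Lemma 2.1. This proves the last statement.

Let $\bar x$ minimize $c$, with $c^*=c(\bar x)>0$. Then (4.3) holds, and (3.5) gives $\alpha_k\le\delta_k/c^*$ and

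$$l_k(y)\le c(y)+\frac{\delta_k}{c^*}\big(f(y)-f(x^k)\big)^+. \tag{5.1}$$

Let $d_k=\|x^k-\bar x\|$, and let $G$ be the norm of a subgradient of $f$ at $\bar x$. By Lemma 3.1(i) and (5.1),

$$1+d_{k+1}^2\le1+d_k^2+2\bar t\delta_k(1+Gd_k/c^*)\le\big(1+2\bar t(1+G/c^*)\delta_k\big)(1+d_k^2).$$

So $\{x^k\}$ is bounded. Taking $y=x^j$ in (5.1) and using (3.4), we find a constant $C$ such that

$$\langle g^k,x^j-x^k\rangle\le C\delta_k+u_j-u_k\le C\delta_k-mS(k,j),\qquad j>k.$$

This implies both hypotheses of Proposition 4.3. □

The Dini condition is exactly what a concave bound on $\omega$ must satisfy in order to guarantee convergence. For example, $\omega(u)=O(|\ln u|^{-p})$ suffices for $p>1$, and the next theorem shows that it does not for $p=1$.

THEOREM 5.2. *Let $w:(0,1]\to(0,\infty)$ be concave and nondecreasing, with $\int_0^1w(u)u^{-1}du=\infty$. There are a linear function $f$, a Lipschitz convex function $c$, and a point $x^0$, all on $\mathbb R^2$, with the following properties.*

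(i) *Problem* (1.1) *has a solution, $\omega\le w$ on $(0,1]$, and $\omega(u)\to0$ as $u\downarrow0$.*

(ii) *For every $m$, every constant proximal parameter and all models satisfying* (3.1), *Algorithm 3.1 started at $x^0$ makes infinitely many serious steps, and $\|x^k\|\to\infty$.*

*Proof.* **Construction.** Let

$$W(u)=\big(1/w(u)+\log_2(8/u)\big)^{-1},\qquad 0<u\le1.$$

The function $1/\log_2(8/u)$ is concave on $(0,1]$, because $\ln8>2$. The map $(r,s)\mapsto(1/r+1/s)^{-1}$ is concave and increasing for $r,s>0$. Hence $W$ is concave and strictly increasing, $W\le w$, and $W(0+)=0$.

For $i\ge0$, put $\beta_i=W(2^{-i})$ and $\gamma_i=\beta_i-\beta_{i+1}$. Then

$$\beta_{i+1}\ge\beta_i/2,\qquad\gamma_i\ge\beta_i^2/2,\qquad\sum\beta_i=\infty. \tag{5.2}$$

The first relation follows from concavity. The second follows from the first and $1/\beta_{i+1}-1/\beta_i\ge1$. If the third failed, monotonicity would give $i\beta_i\to0$, so $\beta_i/w(2^{-i})=1-(i+3)\beta_i\to1$. Then $\sum w(2^{-i})<\infty$, contrary to the hypothesis on $w$.

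Let $p_i=2^{-i-1}/\gamma_i$ and $\theta_i=p_i\beta_i-2^{-i}$. The $p_i$ are nonincreasing by concavity of $W$, and $0\le\theta_i\le p_0\beta_0$. The convex function

$$\varphi(\zeta)=\sup_i\,(p_i\zeta-\theta_i)^+$$

vanishes exactly for $\zeta\le0$, satisfies $\varphi(\beta_i)=2^{-i}$, and is affine on each $[\beta_{i+1},\beta_i]$. The ratio $\varphi(\zeta)/\zeta$ is nondecreasing for $\zeta>0$. It tends to zero as $\zeta\downarrow0$, since otherwise $\beta_i=O(2^{-i})$.

Let $\rho(a)=a/(1+a^+)$. This function is concave, increasing, 1-Lipschitz and less than one. Define

$$f(a,b)=-b,\qquad c(a,b)=\sup_i\,\big(p_ib-\theta_i\rho(a)\big)^+.$$

Then $c$ is convex, Lipschitz and nonincreasing in $a$. Moreover, $c(a,b)\ge\varphi(b)$ everywhere, and $c(a,b)=\rho(a)\varphi(b/\rho(a))$ for $a>0$. So $(1,0)$ is a solution and $f^*=0$. By concavity of $W$, the inequalities $\varphi(b)\le u\le1$ imply $b\le W(u)$. Thus $\omega\le W$, which proves (i).

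**The iterates.** Take $x^0=(1,b_0)$, with $b_0>0$ so small that $\varphi(2b_0)\le b_0$. Let $\mu_\ell\equiv1/t$, and write

$$x^k=(a_k,b_k),\qquad r_k=\rho(a_k),\qquad\zeta_k=b_k/r_k,\qquad e_k=\varphi(\zeta_k)/\zeta_k=u_k/b_k.$$

Suppose that $a_k\ge1$, $b_k>0$ and $e_k\le1/2$, as is true for $k=0$. Then $r_k\ge1/2$ and $u_k=r_k\varphi(\zeta_k)>0$. By Lemma 2.1, $x^k$ is not stationary, so Lemmas 3.1(ii) and 3.3 show that a serious step follows.

Since $h_k$ is nonincreasing in $a$, its affine minorant $l_k$ has nonpositive slope in $a$. Thus $\Delta_k:=a_{k+1}-a_k\ge0$. By (3.4), $b_{k+1}\ge(1-e_k)b_k>0$ and $u_{k+1}<u_k$. It follows that $\zeta_{k+1}<\zeta_k$ and $e_{k+1}\le e_k$. By induction there are infinitely many serious steps, and

$$\ln\frac{\zeta_k}{\zeta_{k+1}}=\ln\frac{b_k}{b_{k+1}}+\ln\frac{r_{k+1}}{r_k}\le2(e_k+\Delta_k). \tag{5.3}$$

Assume, for a contradiction, that $a_k\le A$ for all $k$. Then $\sum\Delta_k<\infty$ and $\{x^k\}$ is bounded. Its accumulation points are feasible by Proposition 4.1 and Lemma 2.1. Hence $u_k$, $\zeta_k$ and $e_k$ tend to zero.

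**An infinite measure.** Put $\lambda=(A+2)^{-2}\le1/9$, so that $\rho'\ge\lambda$ on $[1,A+1]$. Let $I=\{i\mid2\gamma_i\le\lambda\beta_i\}$. Since $\sum\gamma_i<\infty$, (5.2) gives $\sum_{i\in I}\beta_i=\infty$. For $i\in I$, the interval

$$J_i=\{\zeta\mid\tfrac34 2^{-i}\le\varphi(\zeta)\le\tfrac78 2^{-i}\}\subset(\beta_{i+1},\beta_i)$$

has length $\gamma_i/4$.

Let $\nu$ be the measure with density $\beta_i/\gamma_i$ on $J_i$ for $i\in I$, and density zero elsewhere. Put $\nu_k=\nu([\zeta_{k+1},\zeta_k])$. Since $\nu(J_i)=\beta_i/4$ and $\zeta_k\downarrow0$,

$$\sum_k\nu_k=\infty. \tag{5.4}$$

Call step $k$ *long* if $\varphi(\zeta_{k+1})\le(1-m/8)\varphi(\zeta_k)$, and *short* otherwise. We show that each kind contributes a finite amount to (5.4).

**Long steps.** By (5.2), the density of $\nu$ at $\zeta$ is at most $2/\zeta$. So (5.3) gives $\nu_k\le4(e_k+\Delta_k)$. It also gives $\zeta_k/\zeta_{k+1}\to1$. Hence $e_{k+1}\le(1-m/16)e_k$ for all sufficiently late long steps. As $\{e_k\}$ is nonincreasing, it is summable over the long steps, and so is $\{\nu_k\}$.

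**Short steps.** For such a step, $u_{k+1}>(1-m/8)u_k$. Thus $\varepsilon_k\le\delta_k<u_k/8$ by (3.4).

Suppose that $[\zeta_{k+1},\zeta_k]$ meets $J_i$ for some $i\in I$; otherwise $\nu_k=0$. Then $\frac34 2^{-i}\le\varphi(\zeta_k)<2^{-i}$. In particular, $i$ is unique and $\zeta_k<\beta_i$. Put

$$s=\frac{2\gamma_i}{\lambda\beta_i}\le1,\qquad y=(a_k+s,b_k),\qquad r'=\frac{r_k\beta_i}{\beta_{i+1}}.$$

Since $\gamma_i/\beta_{i+1}\le2\gamma_i/\beta_i\le\lambda$, we have

$$r'\le r_k+\lambda s\le\rho(a_k+s),\qquad r'\le\tfrac{10}9r_k,\qquad b_k/r'\le\beta_{i+1}.$$

Therefore

$$h_k(y)=c(y)\le r'\varphi(b_k/r')\le\tfrac59r_k2^{-i}\le\tfrac34u_k.$$

On the other hand, (3.2) gives $h_k(y)\ge u_k-\varepsilon_k-s\Delta_k/t$. Hence $u_k\le8s\Delta_k/t$.

By (5.3), $\zeta_k-\zeta_{k+1}\le2\zeta_k(e_k+\Delta_k)\le4u_k+2\beta_i\Delta_k$. Using (5.2), we conclude that

$$\nu_k\le\frac{\beta_i}{\gamma_i}\big(4u_k+2\beta_i\Delta_k\big)\le\Big(\frac{64}{\lambda t}+4\Big)\Delta_k.$$

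So $\{\nu_k\}$ is summable over the short steps as well. This contradicts (5.4), and therefore $a_k\to\infty$. □

## 6. Concluding remarks.

For infinite sequences of serious steps with bounded, nonsummable stepsizes, the method of [18] has the following properties:

- with a Slater point, the centers converge to a solution with finite length if a solution exists, and tend to infinity in norm otherwise;
- for inconsistent problems, the same alternative holds with minimizers of $c$ in place of solutions;
- for solvable problems without a Slater point, the Dini condition ensures convergence to a feasible point, and is sharp among concave bounds on the value function.

Two questions remain. The length estimate uses finite dimension through Theorem 2.3, and we have not determined how it depends on $n$. We also do not know whether the path has finite length in the setting of Theorem 5.1(i).
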